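# The Minimal Variance of Edge Corrected Estimators in Correlated Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal edge correction for stationary mixing point processes in large convex windows with flat or positively curved faces. For every local statistic, including the $N$-point correlation functions, the smallest possible perimeter term in the variance of an unbiased estimator is expressed through a prediction problem in a half-space. The correlations may be arbitrarily strong. A single estimator, exactly unbiased for all stationary processes, attains the minimum for all these mixing processes at once. We calculate the excess variance of the Szapudi–Szalay estimators, and prove that it vanishes for all bins only when the process is Poisson.

## 1. Introduction

A point pattern is always seen through a window, and the configurations that straddle its boundary are lost. Many corrections remove the resulting bias. In a large window of volume $v$ and surface area $A$ their variances take the form

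$$\frac{\sigma^2}{v}+\frac{\tau A}{v^2}+\dots \tag{1}$$

The usual corrections share the first term and differ in the second. The best edge correction is therefore the one with the smallest $\tau$.

Ripley [13] calculated such perimeter terms for estimators of the $K$ function in Poisson and binomial processes. Stein [15] reduced the variance by adding unbiased estimators of zero, and proved asymptotic optimality within a class of estimators when the process is Poisson. Related estimators are those of [4, 10, 18]. Szapudi and Szalay [19, 20] extended the estimator of [10] to all orders, symbolically $\hat w_N=(D-R)^N/R^N$. They showed that for a Poisson process all terms of its variance cancel except the shot noise of the $N$-tuplets. They conjectured that $\hat w_N$ remains close to optimal for many correlated processes, with a reservation about line segment processes.

Much less is known in the presence of correlations. There are comparisons of particular estimators at growing separations [16] and for mixed Poisson processes [17], and there are simulations [7, 8]. In [22] the estimator of [10] is improved numerically, with a model dependent bias. The explicit variance comparisons of [1] concern a sparse Poisson limit. For lattice Gibbs fields, efficiency at the order of the first term in (1) is treated in [3]. To our knowledge, the smallest perimeter term has not been determined for correlated point processes, nor was it known whether it can be reached without knowing the process.

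This article answers both questions, and every measurable unbiased estimator is admitted as a competitor. The optimal rule is to predict the unobserved part of the statistic from the observed points, and to cancel the bias of the prediction by repeating it along dummy boundaries inside the window. Imputation at the boundary was proposed for nearest neighbour distances in [2], and conditional expectations play a similar role for independent samples with missing data [14]. The main difficulty here is to prove that no global use of the catalogue predicts better than local ones. For curved boundaries we do this by resolving the boundary into tangent planes, as in the theory of the Radon transform [5].

Section 2 derives the minimal variance, constructs the estimator that attains it, and calculates the excess variance of $\hat w_N$. Section 3 treats ratio estimators and examples. Section 4 is a summary.

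## 2. Minimal Variance of Edge Corrected Estimators in Mixing Point Processes

Let $X$ be a simple stationary point process in $\mathbb R^d$, $d\ge2$, with intensity $\lambda>0$. For every process considered, the number of points $X(A)$ in a bounded set is assumed to have finite moments of all orders.

A function $g$ of the configuration is *carried* by $A$ if it depends only on $X\cap A$. It is *local* if it is square integrable and carried by a compact set. Its translate $g_x(X)=g(X-x)$ is carried by $A+x$, and is continuous in $x$ in mean square. We write $\|g\|$ for the standard deviation, $B_R$ for the ball of radius $R$ about the origin, and
$$\alpha=(d-1)/2 .$$

Let $\rho(s)$ be the smallest number such that

$$|\mathrm{Cov}(g,g')|\le\rho(s)\,\|g\|\,\|g'\| \tag{2}$$

whenever $g,g'$ are carried by sets at distance at least $s$. Put $\rho(s)=1$ for $s\le0$. We call $X$ *mixing* if $\rho(s)$ decreases faster than every power of $s$, and **we assume this throughout**. It holds for every process with a finite range of dependence. Examples are Poisson cluster processes with bounded clusters (halo and line segment models), Matérn hard core processes, and lognormal Cox processes with compactly supported covariance.

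The window is $W_L=LW$, with volume $v$, where $L\to\infty$ and $W$ is a convex body containing the origin in its interior. We assume that, up to a set of zero area, $\partial W$ consists of the relative interiors of finitely many facets and of a relatively open $C^\infty$ part with positive Gauss curvature $\kappa$. Either kind may be absent. Their union is denoted by $\Gamma$, the outer normal by $n(x)$, and the area element by $dA$. Polytopes, balls and pyramidal sectors of a ball are included.

Let $f$ be carried by $B_r$ and bounded by a polynomial in $X(B_r)$. The quantity to be estimated is $\theta=Ef$. Binned $N$-point functions, $\lambda^2K(t)$ and counts in cells are of this form. An estimator $T$ is any measurable function of $X\cap W_L$. It is *unbiased* if $ET=Ef$ for every stationary process. Put

$$V_L=\inf\{\mathrm{Var}\,T:\ T\text{ unbiased}\},\qquad \sigma^2=\int\mathrm{Cov}(f,f_x)\,dx .$$

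The variance refers to $X$, so the competitors in $V_L$ may be tailored to the true process.

One bound will be used repeatedly. Let $\mu$ be Lebesgue measure, or the area measure of $\partial W_L$ or of a hyperplane, and let every $a(x)$ be carried by $B_R$. By (2), the covariance of $a(x)_x$ and $a(y)_y$ is at most $\frac12\rho(|x-y|-2R)(\|a(x)\|^2+\|a(y)\|^2)$ in modulus. Hence

$$\Big\|\int a(x)_x\,\mu(dx)\Big\|^2\le C(1+R)^d\int\|a(x)\|^2\mu(dx), \tag{3}$$

with $C$ independent of $L$.

The cross spectrum of two local functions is
$$P_{gg'}(k)=(2\pi)^{-d}\int e^{-ik\cdot x}\,\mathrm{Cov}(g_x,g')\,dx .$$
It is bounded and continuous. By Bochner's theorem $P_{gg}\ge0$, $|P_{gg'}|^2\le P_{gg}P_{g'g'}$, and $\int P_{gg'}=\mathrm{Cov}(g,g')$. Translating $g$ by $z$ multiplies $P_{gg'}$ by $e^{ik\cdot z}$. For a unit vector $n$ define

$$\langle g,g'\rangle_n=\int_{n^\perp}\mathrm{Cov}(g,g'_y)\,dy=(2\pi)^{d-1}\int_{\mathbb R}P_{gg'}(tn)\,dt. \tag{4}$$

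This is the covariance per unit area of the integrals of $g$ and $g'$ over a large disc in $n^\perp$.

Let $\mathcal H_n$ be the Hilbert space obtained from the local functions with this inner product. Let $\Pi_n$ project onto the closure of those carried by the half-space $H_n=\{x\cdot n\le0\}$. Applying (2) to integrals over large discs gives $\|\Pi_nf_{sn}\|_n\le\rho(s-r)\|f\|_n$. We may therefore set

$$\psi_n=\int_{-r}^\infty\Pi_nf_{sn}\,ds,\qquad 
\tau(n)=r\sigma^2-\int(z\cdot n)_+\,\mathrm{Cov}(f,f_z)\,dz-\|\psi_n\|_n^2 . \tag{5}$$

Thus $\psi_n$ is the best prediction, from inside the half-space, of the terms that cannot be fully observed.

**Theorem 1.** *The minimal variance of an unbiased estimator is*

$$V_L=\frac{\sigma^2}{v}+\frac{L^{d-1}}{v^2}\Big[\int_{\partial W}\tau(n(x))\,dA(x)+o(1)\Big]. \tag{6}$$

*Proof.* Write $E_L$ for conditional expectation given $X\cap W_L$, and let $W_L^-=\{x:x+B_r\subset W_L\}$. Put

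$$F=\int_{W_L^-}f_x\,dx,\qquad Y=\int_{\mathbb R^d\setminus W_L^-}E_L(f_x-\theta)\,dx,\qquad S=F-EF+Y .$$

The second integral converges in mean square by (2). Every $T$ of finite variance carried by $W_L$ satisfies $\mathrm{Cov}(T,S)=\int\mathrm{Cov}(T,f_x)\,dx$. We need four lemmas. The first is an identity of Cramér–Rao type, with $S$ as the score.

**Lemma 1.** *If $T$ is unbiased and has finite variance, then $\mathrm{Cov}(T,S)=\sigma^2$. Consequently*

$$\mathrm{Var}\,T=\frac{2\sigma^2}{v}-\frac{\|S\|^2}{v^2}+\frac{\|vT-S\|^2}{v^2}. \tag{7}$$

*Proof.* Let $Z=T-f$ be carried by $B_D$. Place a copy of a finite configuration $c$ at each point of a Poisson process of intensity $\nu$. Only centres in some ball $B$ affect $Z$. For this process $e^{\nu|B|}EZ$ is a power series in $\nu$, and it vanishes for all $\nu>0$. Its first two coefficients give $Z(\emptyset)=0$ and $\int Z_x(c)\,dx=0$.

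Taking $c=X\cap B_R$ we obtain

$$\int_{|x|\le R-D}Z_x(X)\,dx=-\int_{|x|>R-D}Z_x(X\cap B_R)\,dx .$$

The left side has standard deviation $O(R^d)$. The right side is carried by $\{R-2D\le|y|\le R\}$. By (2) their covariance with $f$ tends to zero as $R\to\infty$. Hence $\int\mathrm{Cov}(Z,f_x)\,dx=0$, which is the first claim. Expanding $\|vT-S\|^2$ gives the second. ∎

The proof uses unbiasedness only for Poisson cluster processes. The lower bound is therefore unchanged if unbiasedness is demanded only for mixing processes.

A *field* is a jointly measurable family $a(x)$, $x\in\partial W$, carried by a common ball $B_R$, with $\int Ea(x)^2dA<\infty$. Its boundary sum is
$$Ja=L^{d-1}\int_{\partial W}a(x)_{Lx}\,dA(x).$$
By (3),

$$\|Ja\|^2\le C_R\,L^{d-1}\int\|a(x)\|^2dA. \tag{8}$$

In integrals over $\partial W$ we abbreviate $n(x)$ to $n$.

**Lemma 2.** *For any two fields, $L^{1-d}\,\mathrm{Cov}(Ja,Ja')\to\int\langle a(x),a'(x)\rangle_n\,dA$.*

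*Proof.* By (8), linearity and density, it suffices to take $a=\chi g$ and $a'=\chi'g'$, where $g,g'$ are local and $\chi,\chi'$ are continuous with compact support in $\Gamma$. The left side is then

$$\int_{\partial W}\chi(x)\int_{\partial W_L}\chi'(y/L)\,\mathrm{Cov}(g,g'_{y-Lx})\,dA(y)\,dA(x).$$

On compact sets $\partial W_L-Lx$ converges smoothly to $n(x)^\perp$. Large $|y-Lx|$ contribute uniformly little by (2). Dominated convergence completes the proof. ∎

The next lemma is the central step. It bounds what can be predicted from the whole window by what can be predicted locally.

**Lemma 3.** *If the field $a$ is constant on each facet, then*

$$\limsup_{L\to\infty}L^{1-d}\|E_LJa\|^2\le C\int\|\Pi_na(x)\|_n^2\,dA,$$

*where $C$ depends only on $W$ and $\rho$, and not on the ball that carries $a$.*

*Proof.* We must bound $\mathrm{Cov}(T,Ja)$ uniformly over all $T$ carried by $W_L$ with $\|T\|\le1$. Let $h$ be the support function of $W$. For every $n$, the translate $T^n=T_{-Lh(n)n}$ is carried by $H_n$. By the triangle inequality, each facet and the curved part can be treated separately.

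*A facet.* Let $n$ be its normal and $a$ the value of the field on it. The integral of $\mathrm{Cov}(T,a_x)$ over the entire plane $x\cdot n=Lh(n)$ equals $\langle T^n,a\rangle_n=\langle T^n,\Pi_na\rangle_n$. Moreover,

$$\|T^n\|_n^2\le\int_{n^\perp}\rho(|y|-L\,\mathrm{diam}\,W)\,dy\le CL^{d-1}.$$

This gives the required bound, except that the part of the plane outside the facet must be removed. Let $A_j$ be the area of that part at distance between $j$ and $j+1$ from $W_L$. Then $A_j\le C(L+j)^{d-1}$, and $A_j=o(L^{d-1})$ for fixed $j$. By (2) and (3) its total contribution is at most $C_a\sum_j\rho(j-R)A_j^{1/2}=o(L^\alpha)$.

*The curved part.* By (8) and density we may assume that $a(x)=\sum_j\chi_j(x)a^j$ is a finite sum, with $\chi_j$ smooth and compactly supported in this part. Then

$$\mathrm{Cov}(T,Ja)=L^{d-1}\sum_j\int P_{Ta^j}(k)\int\chi_j(x)e^{-iLk\cdot x}\,dA(x)\,dk .$$

By convexity there is at most one point $x_n$ of the curved part with outer normal $n$. For real $u\neq0$ put

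$$\Theta(n,u)=(2\pi)^\alpha\,\chi(x_n)\,\kappa(x_n)^{-1/2}\,|u|^{-\alpha}\,e^{i\pi\alpha\,\mathrm{sgn}(u)/2}\,e^{-iuh(n)},$$

and $\Theta=0$ if there is no such point. The stationary phase formula [6, Theorem 7.7.14] states that, uniformly in $n$ and $u>0$,

$$\int\chi(x)e^{-iun\cdot x}dA=\Theta(n,u)+\Theta(-n,-u)+O\big(u^{-\alpha}\min(1,1/u)\big). \tag{9}$$

(For $u\le1$ this is trivial.) By Cauchy–Schwarz the error term contributes at most

$$C_aL^\alpha\sum_j\Big(\int P_{a^ja^j}(k)\,|k|^{1-d}\min\big(1,(L|k|)^{-2}\big)\,dk\Big)^{1/2}.$$

This is $o(L^\alpha)$, because $P_{a^ja^j}$ is bounded and integrable and $|k|^{1-d}$ is locally integrable.

In polar coordinates $k=tn$, the two main terms of (9) join into one integral over $t\in\mathbb R$:

$$\mathrm{Cov}(T,Ja)=(2\pi L)^\alpha\int\kappa(x_n)^{-1/2}\int_{\mathbb R}(it)^\alpha P_{T^n\,a(x_n)}(tn)\,dt\,dn+o(L^\alpha), \tag{10}$$

where $(it)^\alpha$ is the principal power.

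The factor $(it)^\alpha$ is a fractional derivative which involves only translations *into* the half-space. Indeed, consider the Grünwald–Letnikov difference

$$T^{n,\epsilon}=\epsilon^{-\alpha}\sum_{j\ge0}\binom\alpha j(-1)^j\,(T^n)_{-j\epsilon n}.$$

Its coefficients are absolutely summable, so it converges in $\mathcal H_n$ and belongs to the range of $\Pi_n$. On the line $k=tn$ it corresponds to the multiplier $\epsilon^{-\alpha}(1-e^{-i\epsilon t})^\alpha$. This has modulus at most $|t|^\alpha$ and tends to $(it)^\alpha$.

Let $m(n)=\int_{\mathbb R}|t|^{d-1}P_{TT}(tn)\,dt$, so that $\int m(n)\,dn=2\|T\|^2\le2$. By (4),

$$|\langle T^{n,\epsilon},a(x_n)\rangle_n|\le(2\pi)^\alpha\,m(n)^{1/2}\,\|\Pi_na(x_n)\|_n .$$

When $m(n)<\infty$, dominated convergence allows $\epsilon\to0$. It shows that the inner integral in (10) has modulus at most $(2\pi)^{-\alpha}m(n)^{1/2}\|\Pi_na(x_n)\|_n$. Finally $dn=\kappa\,dA$, so Cauchy–Schwarz gives

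$$|\mathrm{Cov}(T,Ja)|\le L^\alpha\Big(2\int\|\Pi_na(x)\|_n^2\,dA\Big)^{1/2}+o(L^\alpha).\qquad∎$$

We now introduce a countable supply of unbiased estimators of zero.

- A *pattern* is the indicator $g$ of an event $\{X(A_1)=k_1,\dots,X(A_p)=k_p\}$, where the $A_i$ are boxes with rational corners. Its carrier is the closure of their union.
- A *patch* is the intersection of $\partial W$ with a half-open dyadic cube, provided the closure of this intersection lies in $\Gamma$.

Enumerate all triples $(\Gamma_i,g^i,z_i)$ of a patch, a pattern and a rational vector such that the carriers of both $g^i$ and $g^i_{z_i}$ lie in the interior of $H_{n(x)}$ for all $x\in\overline{\Gamma_i}$. Put

$$\Delta^i=g^i-g^i_{z_i},\qquad e^i=1_{\Gamma_i}\Delta^i .$$

The sum $Je^i$ has mean zero for every stationary process. For $x\in\overline{\Gamma_i}$ and $y$ in either carrier, the condition $x+y/L\in\mathrm{int}\,W$ is open, holds for large $L$, and persists as $L$ grows. By compactness, $Je^i$ is carried by $W_L$ for all large $L$.

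**Lemma 4.** *For each $\epsilon>0$ there is a finite linear combination $e$ of the $e^i$ such that*

$$\limsup_{L\to\infty}L^{-\alpha}\|Y-Je\|\le\epsilon,\qquad\int\|\psi_n-e(x)\|_n^2\,dA\le\epsilon^2 .$$

*Proof.* Split the exterior of $W_L$ into shells of unit thickness. By (2) and (3), the part of $Y$ coming from distances greater than an integer $b$ has standard deviation at most
$$C\sum_{j\ge b}\rho(j-r)(L+j)^\alpha\le\epsilon_bL^\alpha,\qquad \epsilon_b\to0 .$$

The remaining layer has volume $(b+r)|\partial W|L^{d-1}+o(L^{d-1})$. Over any compact subset of $\Gamma$ and for large $L$, it has the normal coordinates $Lx+sn(x)$, $-r<s\le b$, with Jacobian $L^{d-1}(1+O(1/L))$. These cover all but an arbitrarily small fraction of the layer. Hence (3) and (8) give, for the field $a^b_n=\int_{-r}^bf_{sn}\,ds$,

$$\limsup_{L\to\infty}L^{-\alpha}\|Y-E_LJa^b\|\le\epsilon_b. \tag{11}$$

Also $\|\psi_n-\Pi_na_n^b\|_n\to0$ uniformly in $n$. Fix $b$ so that both errors are below $\epsilon$.

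For each $n$, the patterns carried by the interior of $H_n$ span a dense subspace of the range of $\Pi_n$. To see this, shift a given function slightly inwards, cover its carrier by finitely many rational boxes, and approximate it in mean square. If $z\cdot n<0$, then (2) gives $\|p^{-1}\sum_{l=1}^pg_{lz}\|_n^2=O(1/p)$. Therefore
$$g=\lim_{p\to\infty} p^{-1}\sum_{l=1}^p(g-g_{lz})\quad\text{in }\mathcal H_n .$$
Thus the rational combinations of differences $g-g_z$, with all carriers in the interior of $H_n$, are dense in the range of $\Pi_n$. Call such a combination *admissible* for $n$.

Enumerate all rational combinations of differences as $u^1,u^2,\dots$. Let $j(n)$ be the first admissible index with $\|\Pi_na^b_n-u^j\|_n<\epsilon$. This choice, like the norms of projections used above, is measurable in $n$, since the distance to the range of $\Pi_n$ is an infimum over this countable list.

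Put $u(x)=u^{j(n(x))}$ where $j(n(x))\le j_0$, and $u(x)=0$ elsewhere. For large $j_0$ we have $\int\|\Pi_na_n^b-u(x)\|_n^2dA\le C\epsilon^2$. The field $a^b-u$ is constant on each facet, so Lemma 3 gives

$$\limsup_{L\to\infty} L^{-\alpha}\|E_LJa^b-E_LJu\|\le C\epsilon .$$

Each set $\{x:j(n(x))=j\}$ lies in the open subset of $\Gamma$ on which $u^j$ is admissible. It can be approximated in area by finite disjoint unions of patches with closures in that subset. This produces a combination $e$ of the $e^i$, carried by a fixed ball, with $\int\|u-e\|^2dA$ as small as desired. Since $E_LJe=Je$ for large $L$, (8) and (11) prove the lemma with $C\epsilon$ in place of $\epsilon$. ∎

We return to the theorem. For $e$ as in Lemma 4, the estimator $T_e=F/|W_L^-|+Je/v$ is unbiased. Since $v/|W_L^-|=1+O(1/L)$ and $\|F\|=O(L^{d/2})$,

$$\|vT_e-S\|\le\|Y-Je\|+O(L^{\alpha-1/2}). \tag{12}$$

Together with (7) this shows that

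$$V_L=\frac{2\sigma^2}{v}-\frac{\|S\|^2+o(L^{d-1})}{v^2}. \tag{13}$$

As $\mathrm{Cov}(F,S)=\sigma^2|W_L^-|$, we have $\|S\|^2=\sigma^2|W_L^-|+\mathrm{Cov}(F,Y)+\|Y\|^2$. In the first term, $|W_L^-|=v-r|\partial W|L^{d-1}+o(L^{d-1})$. The second term is

$$\mathrm{Cov}(F,Y)=\int\mathrm{Cov}(f,f_z)\,|W_L^-\setminus(W_L^--z)|\,dz .$$

Slicing into chords parallel to $z$ shows that $L^{1-d}|W_L^-\setminus(W_L^--z)|$ is bounded by $\int(z\cdot n)_+dA$ and converges to it. For the third term, Lemmas 2 and 4 give $L^{1-d}\|Y\|^2\to\int\|\psi_n\|_n^2dA$. Substitution in (13) proves (6). ∎

The coefficients of $T_e$ depend on the unknown process. We now learn them from the same catalogue without introducing any bias.

Let $G^i=\int_{L\Gamma_i}g^i_x\,dA(x)$, so that $Je^i=G^i-G^i_{z_i}$. Let $q$ be the largest integer not exceeding $\log L$ such that, for all $i\le q$:

- $G^i$ and $G^i_{z_i}$ are carried by $W_L$;
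- $\Delta^i$ is carried by $B_{\log L}$, and $|z_i|\le\log L$.

Then $q\to\infty$, and $q$ does not depend on the process. For $i,j\le q$ define

$$M_{ij}=L^{1-d}\!\int_{L\Gamma_i}\!\int_{L\Gamma_j}\!E[\Delta^i\Delta^j_{x'-x}]\,dA(x')\,dA(x),$$
$$y_i=L^{1-d}\!\int_{L\Gamma_i}\!\int_{\mathbb R^d\setminus W_L^-}\!E[\Delta^if_{x'-x}]\,dx'\,dA(x).$$

Put $\ell=L^{1/(6d)}$. The empirical versions $\hat M,\hat y$ are obtained by replacing each $E[\Delta^ig_u]$ with the average of $\Delta^i_wg_{w+u}$ over $w\in W_{L/2}$ when $|u|\le\ell$, and with zero otherwise. Let $\hat M_+$ be the positive semidefinite matrix nearest to $\hat M$ in the Frobenius norm. The new estimator is

$$T^*=\frac F{|W_L^-|}+\frac1v\sum_{i\le q}\big(U^i-U^i_{z_i}\big),\qquad U^i=\hat\beta_iG^i,\qquad\hat\beta=(\hat M_++q^{-1}\mathrm{Id})^{-1}\hat y . \tag{14}$$

In $U^i_{z_i}$ the whole statistic is translated, including the region from which $\hat\beta$ is calculated.

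**Theorem 2.** *For all sufficiently large $L$, depending only on $W$ and $r$, the estimator $T^*$ is exactly unbiased for every stationary process. For every mixing process,*

$$\mathrm{Var}\,T^*=V_L+o(L^{d-1}/v^2).$$

*Proof.* For large $L$ the vector $\hat\beta$ is carried by $W_{L/2}+B_{2\ell}$, so $T^*$ is carried by $W_L$. Since $|\hat\beta|\le q|\hat y|$, each $U^i$ is integrable. It has the same mean as its translate, which proves unbiasedness.

Note that $M_{ij}=L^{1-d}\mathrm{Cov}(Je^i,Je^j)$ and $y_i=L^{1-d}\mathrm{Cov}(Je^i,Y)$. Hence $\beta=(M+q^{-1}\mathrm{Id})^{-1}y$ minimizes

$$L^{1-d}\Big\|Y-\sum_i\beta_iJe^i\Big\|^2+q^{-1}|\beta|^2 .$$

Comparison with the fixed coefficients of Lemma 4 shows that this minimum tends to zero. For $e=\sum\beta_ie^i$, (12) therefore gives $\|vT_e-S\|=o(L^\alpha)$.

By (3), each average over $W_{L/2}$ has root mean square error $O(\ell^{d/2}L^{-d/2})$. It is integrated against a measure of mass $O(\ell^d)$. By (2), the terms with $|u|>\ell$ contribute $O(L^{-d})$. Thus the entries of $\hat M-M$ and $\hat y-y$ are uniformly $O(L^{1/4-d/2})$ in root mean square.

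Furthermore $|y_i|\le C(\log L)^d$ and $|\hat M_+-M|\le|\hat M-M|$. The resolvent identity gives

$$|\hat\beta-\beta|\le q|\hat y-y|+q^2|\hat M-M|\,|y| .$$

Since $|G^i|\le CL^{d-1}$, it follows that

$$\|v(T^*-T_e)\|\le2\sum_i\|(\hat\beta_i-\beta_i)G^i\|\le L^{\alpha-1/4}(\log L)^C. \tag{15}$$

Hence $\|vT^*-S\|=o(L^\alpha)$. Because $T^*$ is exactly unbiased, (7) applies to it, and (13) completes the proof. ∎

We turn to the estimators of [20]. Let $\Phi(x_1,\dots,x_N)$ be bounded, symmetric and translation invariant, and zero unless all its arguments are within $r/2$ of each other. Write $I(\phi)$ for the integral of $\phi$ against $\prod_i(X(dx_i)-\lambda\,dx_i)$, omitting terms in which a data point is repeated. This is $(D-R)^N$ with an infinite random catalogue. As in [20], $\lambda$ is a given number.

With $\varphi$ the uniform probability density on $B_{r/2}$, put

$$f=\lambda^{-N}I\big(\Phi\,\varphi(x_1)\big),\qquad
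\hat w_N=\lambda^{-N}I\big(\Phi\,1_{W_L^N}/\gamma\big),\qquad\gamma=\Big|\bigcap_i(W_L-x_i)\Big| .$$

Then $\theta$ is the $N$-point correlation function of the fluctuations, integrated over the bin $\Phi$. Division by $\gamma$ is division by $R^N$ configuration by configuration, as in [12]. Normalization of the bin as a whole is considered in Section 3.

For any stationary process, $EI(\phi)$ depends only on $\int\phi(x_1+z,\dots,x_N+z)\,dz$. Hence $\hat w_N$ is unbiased.

The $N$-tuplets lost at a flat edge, and their best prediction, are

$$f^{\rm out}_{n,s}=\lambda^{-N}I\big(\Phi\,\varphi(x_1-sn)\,(1-1_{H_n^N})\big),\qquad\eta_n=\int_{-r}^\infty\Pi_nf^{\rm out}_{n,s}\,ds .$$

**Theorem 3.** *Fix $N\ge2$. The excess variance of $\hat w_N$ is*

$$\mathrm{Var}\,\hat w_N-V_L=\frac{L^{d-1}}{v^2}\Big[\int_{\partial W}\|\eta_n\|_n^2\,dA+o(1)\Big]. \tag{16}$$

*The integral vanishes for all bins $\Phi$, of all ranges $r$, if and only if $X$ is a Poisson process.*

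*Proof.* On the support of $\Phi$ we have $v/\gamma=1+O(1/L)$. By (3), up to an error of standard deviation $O(L^{\alpha-1/2})$,

$$v\hat w_N=\lambda^{-N}\int I\big(\Phi\,\varphi(x_1-x)1_{W_L^N}\big)\,dx .$$

The part with $x\in W_L^-$ is $F$. For the rest, use the normal coordinates of Lemma 4. For $x\in\Gamma$, the indicator of $W_L-Lx$ tends to that of $H_{n(x)}$ off a hyperplane, which almost surely contains no point of $X$. By (3) and dominated convergence, the rest equals $J\omega$ up to an error $o(L^\alpha)$, where

$$\omega_n=\int_{-r}^r(f_{sn}-f^{\rm out}_{n,s})\,ds .$$

The function $\omega_n$ is carried by $H_n$, so $\psi_n-\omega_n=\eta_n$. Lemmas 2 and 4 give $L^{1-d}\|v\hat w_N-S\|^2\to\int\|\eta_n\|_n^2dA$. Now (16) follows from (7) and (13).

For a Poisson process, the conditional mean of $I(\phi)$ given $X\cap H_n$ is $I(\phi1_{H_n^N})$. Hence $\eta_n=0$.

For the converse, write $\delta(A)=X(A)-\lambda|A|$. Let $B$ be a ball of rational radius about the origin with $\lambda|B|<1$. Put $y_i=(i-1)Dy$, with $y$ a rational vector and $D$ an integer. Take for $\Phi$ the symmetrization of

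$$\int\prod_{i=1}^N1_B(x_i-y_i-z)\,dz .$$

There are countably many such bins. At almost every boundary point, therefore, $\eta_n=0$ for all of them. Call these normals *good*. They span $\mathbb R^d$, because $\int|n\cdot e|\,dA>0$ for every $e\ne0$.

Fix a good $n$, and take $y\cdot n<0$ and $D$ large. In the unsymmetrized kernel, a tuplet then leaves $H_n$ exactly when $x_1$ does. For local $g$ carried by $H_n$, the equation $\langle g,\eta_n\rangle_n=0$ becomes

$$\int\mathrm{Cov}\Big(g,\ \delta\big((B+z)\setminus H_n\big)\prod_{i\ge2}\delta(B+y_i+z)\Big)\,dz=0. \tag{17}$$

The rearrangement of the integrals is justified by (2).

Choose $g=g'\prod_{i\ge2}\delta(B+y_i+u)$, where $u\in\mathbb R^d$ and $g'$ is bounded, centred, local and carried by $H_n$. Let $D\to\infty$. By mixing, the integrand of (17) tends to $\zeta(z)\,c(z-u)^{N-1}$, where

$$\zeta(z)=E\big[g'\delta((B+z)\setminus H_n)\big],\qquad c(z)=E[\delta(B)\delta(B+z)] .$$

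The convergence is dominated. Unless it vanishes, the centred factor $\delta((B+z)\setminus H_n)$ lies at distance at least $c_1\min(|z|,D)-C$ from all other factors. When $|z|$ exceeds a large multiple of $D$, the two arguments of the covariance are at least $|z|/2$ apart. So the integrand is at most $C\rho(c_2|z|-C)$. We conclude that $\zeta*c^{N-1}=0$.

Next we show that the spectrum $P$ of $\delta(B)$ cannot vanish on a nonempty open set $O$. Suppose it does, and fix a direction $e$. Let $\mathcal L_t$ be the closed span of the functions $e^{ik\cdot x}$, $x\cdot e\le t$, in $L^2(P\,dk)$.

If $\phi\perp\mathcal L_t$, then on almost every line parallel to $e$ the integrable function $\phi P$ has a Fourier transform that vanishes on a half-line. By the theorem of F. and M. Riesz, such a function is zero if it is zero on an interval. Hence $\phi P=0$ almost everywhere on the cylinder $O+\mathbb Re$. The indicator of this cylinder therefore belongs to every $\mathcal L_t$.

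Its inner product with the constant $1$ is the covariance of $\delta(B)$ with a variable carried by an arbitrarily remote half-space, so it is zero by (2). Thus $P$ vanishes on the cylinder. Since $e$ was arbitrary, $P=0$. This is impossible, because the integer $X(B)$ has a nonintegral mean.

It follows that the Fourier transform of $c^{N-1}$, a convolution power of $P$, is positive on a dense set. The function $\zeta$ is continuous and integrable, so $\zeta=0$. As $g'$ and the small ball $B$ were arbitrary,

$$E[X(A)\mid X\cap H_n]=\lambda|A|\qquad\text{for all bounded }A\subset\mathbb R^d\setminus H_n .$$

By stationarity the same holds for every translate of $H_n$. By induction, $E\prod_{i\le p}X(A_i)=\lambda^p\prod_i|A_i|$ whenever the $A_i$ are separated by hyperplanes normal to $n$. So the $p$th factorial moment measure is $\lambda^p$ times Lebesgue measure on the set where the heights $x_i\cdot n$ are distinct.

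Since good normals span $\mathbb R^d$, this determines the second factorial moment measure everywhere. Consequently two points almost surely never have the same height. All factorial moment measures are then those of a Poisson process, and they determine its law [11, Proposition 4.12]. ∎

## 3. Discussions

When the density is estimated from the data, correlation functions become nonlinear functions $\Psi(\theta)$ of a vector of local means. So do the $K$ function and the nearest neighbour distribution. The same optimum applies to them.

Let $\Psi$ have bounded second and third derivatives. A ratio takes this form after modification outside a compact set on which its denominator is positive. Let $\hat\theta$ be unbiased, with fourth central moments $O(L^{-2d})$ and third central moments $o(L^{-d-1})$. For $d\ge3$ the second condition follows from the first. Taylor's formula gives

$$E\big(\Psi(\hat\theta)-\Psi(\theta)\big)^2=\mathrm{Var}\big(\nabla\Psi(\theta)\cdot\hat\theta\big)+o(L^{-d-1}).$$

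Theorem 1, applied to $\nabla\Psi(\theta)\cdot f$, therefore bounds the mean square error of all such estimators from below. Since $T^*$ is linear in $f$, the estimator $\Psi(T^*)$ attains the bound, once the moment conditions are checked.

For centred variables $\xi_i$ whose disjoint subfamilies have maximal correlation at most $1/2$, one has $\|\sum\xi_i\|_4^2\le C\sum\|\xi_i\|_4^2$ [21, Theorem 2.1]. Splitting space into finitely many families of well separated cubes shows that (3) also holds for centred $L^4$ norms. The estimates in the proof of Theorem 2 then give
$$\big\|F/|W_L^-|-\theta\big\|_4=O(L^{-d/2}),\qquad \big\|T^*-F/|W_L^-|\big\|_4=o(L^{-d/2}).$$
Among three points, one is at least half their diameter away from both others. By (2), the third central moments of $F/|W_L^-|$ are thus $O(L^{-2d})$. Hölder's inequality now gives both conditions for $T^*$.

If $\lambda$ is known exactly, one may ask for unbiasedness only among stationary processes of that intensity. Taking mixtures shows that the bias for any other process is then proportional to the error in the intensity. Put $f^0=X(B_r)/|B_r|-\lambda$ and $f'=f-bf^0$, with $b$ chosen so that $\int\mathrm{Cov}(f^0,f'_x)\,dx=0$. Every competitor differs from an unbiased estimator of $Ef'$ by a multiple of $f^0$, which is uncorrelated with the score of $f'$. Lemma 1 and Theorem 1 therefore hold for this larger class, with $f'$ in place of $f$.

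In [20] the whole bin is divided by one count of random $N$-tuplets. Up to a constant factor, this changes $\hat w_N$ by a variable of standard deviation $O(L^{-d/2-1})$, and slightly changes its mean. The correction $T^*-\hat w_N$ has mean zero and standard deviation $O(L^{-(d+1)/2})$. The covariance of the two is negligible in (16). Adding the correction to that version of the estimator thus preserves its mean and removes the same excess variance.

Theorem 3 gives the conjecture of [20] a precise form: the edge correction of $\hat w_N$ loses exactly the variance of the *predictable* part of the missing $N$-tuplets. Two examples show the range of this loss.

First, consider Poisson cluster processes of fixed intensity, with clusters of bounded size and diameter. Suppose only a fraction $\epsilon$ of the points belong to clusters of more than one point. Then $\eta_n=\Pi_na$, where $a=\int_{-r}^bf^{\rm out}_{n,s}ds$ and $b$ is fixed. Let $a'$ be the same expression calculated from the single points alone, with their own intensity. It is uncorrelated with every function of $X\cap H_n$. A larger cluster meets the carrier with probability $O(\epsilon)$, and the conditional moments of the counts remain bounded. Hence $E(a-a')^2=O(\epsilon)$, and

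$$\|\eta_n\|_n^2\le\|a-a'\|_n^2=O(\epsilon).$$

Here the edge correction is close to optimal, as conjectured.

Second, consider a line segment process. Rods of $m+1$ points at unit spacing have isotropic directions and Poisson centres of intensity $\nu$. Take $N=2$ and the sharp bin $\Phi=\frac12\lambda^2\,1[|x_1-x_2|=1]$, which almost surely counts the links between neighbours on a rod.

By convexity, the number of rods with a point in $W_L$ is the number of observed points minus the number of observed links. The other rods are independent of the data. So $S$ is $m$ times this number, centred, and $\sigma^2=\nu m^2$. Let $A=|\partial W_L|$, and let $c_d$ be the mean of $|e\cdot n|$ over unit vectors $e$, so that $c_2=2/\pi$ and $c_3=1/2$. The number of such rods is Poisson with mean $\nu(v+mc_dA/2+o(A))$. By (13),

$$V_L=\frac{\nu m^2}{v}\Big(1-\frac{mc_d}{2}\,\frac Av+o(1/L)\Big).$$

The optimal perimeter term is negative, because the boundary reveals structure outside the window.

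To leading order, $S-v\hat w_2$ is the number of unobserved links on these rods, up to a constant. For $1\le j\le m$, the numbers of rods with exactly $j$ such links are independent Poisson variables with means $\nu c_dA+o(A)$. Therefore

$$\frac{\mathrm{Var}\,\hat w_2}{V_L}=1+\frac{(m+1)(2m+1)}{6m}\,c_d\,\frac Av+o(1/L).$$

The relative loss is set by the length of the rods, and its coefficient is unbounded although the bin is fixed. This confirms the reservation in [20] about line segment processes.

A finite range of dependence is not necessary for our theorems. Consider a lognormal Cox process whose Gaussian field has covariance $C(x)=ae^{-|x|/l}$. Its maximal correlations are at most those of the field, and for Gaussian variables the maximal correlation equals the maximal linear one [9]. Multiply $C$ by a smooth cutoff that is $0$ for $|x|\le s/2$ and $1$ for $|x|\ge s$, and call the result $C_s$. Then $\rho(s)\le\sup|\hat C_s/\hat C|$, which decreases faster than every power.

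The results have limits. They are asymptotic for a fixed bin, and no rate is claimed for the remainders. The tuning in (14) was chosen for the proof and has not been tested numerically. Lemma 3 does not cover windows with holes, or conical and cylindrical surfaces. Power law correlations, and biased estimators other than those described above, are not treated.

## 4. Summary

We have determined the smallest perimeter term in the variance of an unbiased estimator, for any local statistic of a mixing point process in a large convex window with flat or positively curved faces. It is the surface integral of the function $\tau(n)$ in (5). The estimator $T^*$ attains it without knowledge of the process and is exactly unbiased under stationarity alone. Smooth functions of $T^*$ are optimal in the same sense for ratios. The variance of $\hat w_N$ exceeds the minimum by the variance of the predictable part of the lost $N$-tuplets. This excess is small for weakly clustered processes, can be large for extended structures, and vanishes for all bins only in the Poisson case.
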